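\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\overline{p}}

\title{\sc Covert learning and disclosure:\\ unraveling from a single deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender covertly chooses any finite signal about a binary state, at no cost, and then picks a message from a set determined by her posterior. Her payoff is non-decreasing in the receiver's belief. \citet{Escude2025} proved that every message used in an equilibrium comes from the lowest type able to send it, unless the sender earns her no-information payoff with certainty. I give a two-paragraph proof of this theorem. It lowers all types at once and restores the prior by putting extra probability on the best message. It needs no case analysis, concavification or duality. The same deviation also yields Escud\'e's sufficient condition for all equilibria to unravel and, under his semi-continuity assumptions, his existence result.
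\end{abstract}

\section{Introduction}

An expert who investigates in private has little reason to look for better news than her report requires. If a modest finding supports the same claim as an excellent one, she can design her investigation to produce modest findings, and make the claim more often. A listener who understands this should read each claim as the least that it proves.

The main theorem of \citet[Theorem~1]{Escude2025} turns this reasoning into a general unraveling result. The state is binary, learning is covert, free and unrestricted, and the sender prefers higher beliefs. The theorem covers every equilibrium in which communication affects her payoff, under almost arbitrary limits on what each finding allows her to say.

The difficulty in proving it is that the sender's posteriors must average to the prior. She cannot lower one of them without changing something else, and that second change might cost her. The original proof handles this by first determining the shape of the sender's interim value on the equilibrium path. It then chooses among four deviations.

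This paper shows that one deviation suffices, and that nothing about the interim value has to be known in advance. The results are Escud\'e's; my contribution is the proof.

\subsection{Example and overview of the results}

Consider the leading example of \citet{Escude2025}. The prior probability of state $1$ is $1/4$, and the sender's type is her posterior. Every type can send $m_\emptyset$, while only types $s\ge 1/2$ can send $m_G$. The sender earns $0$ if the receiver's belief is below $0.4$, earns $1$ if it is in $[0.4,0.8)$, and earns $3$ otherwise. Suppose the receiver expects type $0$ to send $m_\emptyset$ and type $0.8$ to send $m_G$, with no other type occurring. The table improves on this candidate in two steps, holding the receiver's beliefs fixed.

\begin{center}
\small
\begin{tabular}{lcccccc}
\toprule
& \multicolumn{4}{c}{Probability of (type, message)} & & \\
\cmidrule(lr){2-5}
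& $(0,m_\emptyset)$ & $(0.5,m_G)$ & $(0.8,m_G)$ & $(1,m_G)$ & Mean & Payoff\\
\midrule
Candidate & $11/16$ & $0$ & $5/16$ & $0$ & $1/4$ & $15/16$\\
Lowered & $11/16$ & $5/16$ & $0$ & $0$ & $5/32$ & $15/16$\\
Restored & $11/18$ & $5/18$ & $0$ & $1/9$ & $1/4$ & $7/6$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Lowering every type.}
Keep the distribution of messages, but assign each message to the lowest type that can send it. The payoff stays the same, because it depends on messages alone. The mean type falls below the prior, so the result is not yet feasible.

\paragraph{Restoring the prior.}
Now mix the lowered distribution with a high type who sends the best message. In the table, weight $1/9$ on $(1,m_G)$ brings the mean back to $1/4$. Since the best message pays more than the average message, the sender gains.

\paragraph{The general argument.}
These two steps rule out any room to lower types whenever some type at or above the prior has a message that pays more than the sender's expected payoff (Lemma~\ref{lem:dev}). If equilibrium payoffs vary, the on-path message with the highest belief qualifies. This proves the unraveling theorem (Theorem~\ref{thm:main}). Other choices of message show that all equilibria unravel when the sender can prove news better than the prior (Theorem~\ref{thm:pnbp}), and that an equilibrium exists under semi-continuity assumptions (Proposition~\ref{prop:exist}).

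\subsection{Literature}

The model, the terminology and the insight that the sender gains by `worsening the meaning' of her messages are due to \citet{Escude2025}, first circulated as \citet{Escude2019}. My comparisons are with the October 2025 version; I know of no simpler proof elsewhere.

The proof given there (Appendix~B) has three stages. Two perturbations of the signal show that the interim value is affine on the equilibrium support. Two further arguments, one of which traces pooling through Bayes' rule, show that it is neither constant nor decreasing there. Finally, one offending type is replaced by a lower one, with four cases according to where the two types lie relative to the prior. The proof below omits the first two stages and has no cases in the third.

The closest antecedent of my deviation is in Escud\'e's Appendix~C. To upset a candidate equilibrium in which all on-path messages pay the same, he splits the prior between a low type who sends an on-path message and a high type who proves good news. The new step here is to use the \emph{entire equilibrium distribution of messages}, with all types lowered, in place of that one low type. This distribution earns exactly the equilibrium payoff even when messages pay different amounts, so types never need to be compared with one another.

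One could instead start from a supporting line to the interim value, in the spirit of \citet{KG2011} and \citet{DM2019}. That route requires obtaining the line and then showing that its slope is positive. Neither step is needed here.

More broadly, unraveling with exogenous information goes back to \citet{Grossman1981} and \citet{Milgrom1981}. Hidden choices followed by disclosure are studied by \citet{BDL2018}, \citet{DKS2019} and \citet{WZ2022}. In particular, the minimum principle of \citet{DKS2019} says that a covertly chosen test makes non-disclosure as unfavorable as possible, which is the same economic force acting on a single message.

\paragraph{Roadmap.}
Section~\ref{sec:model} sets up the game and Section~\ref{sec:eq} states the results. Appendix~\ref{app:def} spells out the equilibrium conditions. The main proof is in Appendix~\ref{app:main}, and its two further applications are in Appendices~\ref{app:pnbp} and~\ref{app:exist}.

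\section{Model}
\label{sec:model}

The game is that of \citet{Escude2025}, in its belief-based form. The state is $0$ or $1$, and $\pp\in[0,1]$ is the common prior probability of state $1$. The sender privately chooses a \emph{signal}: a finitely supported distribution $\pi$ on $[0,1]$ with mean $\pp$. She privately observes its realization $s$, which is her posterior and is called her \emph{type}.\footnote{Escud\'e describes a signal by the joint distribution of state and posterior. The two descriptions are equivalent: the joint distribution puts mass $s\pi(s)$ on $(1,s)$ and $(1-s)\pi(s)$ on $(0,s)$.}

Type $s$ then picks a message from a non-empty finite set $M(s)$. The receiver sees only the message. If it leaves him with belief $p$, the sender earns $v(p)$, where $v:[0,1]\to\mathbb{R}$ is non-decreasing. Escud\'e also takes $v$ to be upper semi-continuous, which I use only for existence.

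Write $\mathcal{M}=\bigcup_s M(s)$ and $M^{-1}(m)=\{s: m\in M(s)\}$. As in the original model, each $m\in\mathcal{M}$ is assumed to have a lowest type that can send it,
\[
\ell(m)\equiv\min M^{-1}(m).
\]

\subsection{Strategies and solution concept}

An equilibrium $(\pi,\mu,\beta)$ consists of a signal, a mixed messaging strategy $\mu$ and a belief function $\beta:\mathcal{M}\to[0,1]$. The signal and the messages are optimal for the sender, and the beliefs are consistent with her strategy and with $M$; Appendix~\ref{app:def} gives the formal conditions. It is convenient to merge the sender's two choices.

\begin{definition}[Plans]
A \emph{plan} is a finitely supported distribution $\rho$ over pairs $(s,m)$ with $m\in M(s)$, such that $\E_\rho[s]=\pp$. Its \emph{payoff against} $\beta$ is $\E_\rho[v(\beta(m))]$. It is \emph{optimal against} $\beta$ if no plan has a higher payoff.
\end{definition}

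An equilibrium induces the plan $\rho(s,m)=\pi(s)\mu(m|\pi,s)$. The pairs in its support, and the messages appearing in them, are \emph{on-path}. The sender can carry out any plan without altering $\beta$, so the equilibrium plan is optimal against $\beta$. Consistency of beliefs means that
\begin{align}
\beta(m)&=\E_\rho[s\mid m] &&\text{for every on-path } m, \label{eq:bayes}\\
\beta(m)&\in\conv M^{-1}(m) &&\text{for every } m\in\mathcal{M}. \label{eq:hull}
\end{align}

\section{Unpersuasive and unraveling equilibria}
\label{sec:eq}

\begin{definition}
\label{def:eq-types}
An equilibrium is \emph{unpersuasive} if all on-path messages $m$ pay $v(\beta(m))=v(\pp)$. It is \emph{unraveling} if every on-path pair $(s,m)$ satisfies:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $s=\ell(m)$: the type is \emph{lowest-consistent} with the message;
\item $\beta(m)=\ell(m)$: the receiver is \emph{maximally skeptical};
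\item $\beta(m)=s$: the sender \emph{reveals all acquired information}.
\end{enumerate}
\end{definition}

\begin{theorem}[{\citealp[Theorem~1]{Escude2025}}]
\label{thm:main}
Every equilibrium that is not unpersuasive is unraveling.
\end{theorem}

The proof, in Appendix~\ref{app:main}, applies the following lemma to the on-path message with the highest belief. The lemma is proved there too.

\begin{lemma}[Lower and restore]
\label{lem:dev}
Let $\beta:\mathcal{M}\to[0,1]$ be any function, and let $\rho$ be a plan that is optimal against $\beta$, with payoff $V$. Suppose some type $s^*\ge\pp$ has a message $m^*\in M(s^*)$ with $v(\beta(m^*))>V$. Then $s=\ell(m)$ for every $(s,m)\in\supp\rho$.
\end{lemma}

The lemma concerns the sender's best replies alone. It uses neither Bayes' rule nor the monotonicity of $v$, and $m^*$ need not be on-path. This is what allows it to be reused below.

\subsection{The sender's value in unraveling equilibria}

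Let $\underline{v}_M(s)\equiv v\big(\max_{m\in M(s)}\ell(m)\big)$ be the most that type $s$ can earn against the skeptical belief function $\ell$. Recall that the smallest concave majorant of a bounded function $f$ on $[0,1]$ satisfies
\begin{equation}
\label{eq:cav}
(\cav f)(\pp)=\sup_{\pi}\E_\pi[f(s)],
\end{equation}
where $\pi$ ranges over signals, and that the supremum is attained when $f$ is upper semi-continuous \citep{KG2011}. These facts are used only for Corollary~\ref{cor:value} and Proposition~\ref{prop:exist}.

\begin{corollary}[{\citealp[Corollary~1]{Escude2025}}]
\label{cor:value}
All unraveling equilibria give the sender the expected payoff $(\cav\underline{v}_M)(\pp)$.
\end{corollary}

\begin{proof}
Let $V$ be her payoff in such an equilibrium. By \eqref{eq:hull} we have $\beta\ge\ell$, so no plan earns more than $V$ against $\ell$. The equilibrium plan earns exactly $V$ against $\ell$, because $\beta=\ell$ on-path. Thus $V$ is the highest payoff against $\ell$, which is $(\cav\underline{v}_M)(\pp)$ by \eqref{eq:cav}.
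\end{proof}

\subsection{Proving news better than the prior}

Following Escud\'e, say that the sender can \emph{prove news better than the prior} (PNBP) if there is a message $m_h\in\mathcal{M}$ with $v(\ell(m_h))>v(\pp)$. Such a message lets us apply Lemma~\ref{lem:dev} to unpersuasive equilibria as well.

\begin{theorem}[{\citealp[Theorem~2]{Escude2025}}]
\label{thm:pnbp}
Under PNBP, all equilibria are unraveling. Without PNBP, there is an unpersuasive equilibrium in which the sender learns nothing, and no equilibrium gives her a higher expected payoff.
\end{theorem}

Appendix~\ref{app:pnbp} contains the proof. Under PNBP, the lemma also shows that any best reply to a skeptical receiver makes his skepticism correct. Existence of an equilibrium then reduces to existence of a best reply, as Appendix~\ref{app:exist} verifies.

\begin{proposition}[{\citealp[Lemma~1]{Escude2025}}]
\label{prop:exist}
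The game has an equilibrium whenever both $v$ and $s\mapsto\max_{m\in M(s)}\ell(m)$ are upper semi-continuous.
\end{proposition}

\appendix

\section{Equilibrium definition}
\label{app:def}

A messaging strategy gives a distribution $\mu(\cdot|\pi',s)$ on $M(s)$ for each signal $\pi'$ and each $s\in[0,1]$. In \citet{Escude2025}, an equilibrium is a triple $(\pi,\mu,\beta)$ with these properties:
\begin{enumerate}[label=(E\arabic*)]
\item $\pi$ maximizes $\sum_{s,m}\pi'(s)\mu(m|\pi',s)v(\beta(m))$ over signals $\pi'$.
\item Each $\mu(\cdot|\pi',s)$ is supported on maximizers of $v\circ\beta$ over $M(s)$.
\item $\beta$ satisfies \eqref{eq:bayes} and \eqref{eq:hull} for the induced plan $\rho$.
\end{enumerate}

To confirm that $\rho$ is optimal against $\beta$, take any plan and let $\pi'$ be its distribution of types. By (E2), that plan earns no more than $\pi'$ followed by $\mu$. By (E1), this is no more than $\rho$ earns.

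The converse is needed only to construct equilibria, in Appendices~\ref{app:pnbp} and~\ref{app:exist}: \emph{if a plan $\rho$ is optimal against $\beta$, and \eqref{eq:bayes} and \eqref{eq:hull} hold, then an equilibrium with beliefs $\beta$ induces $\rho$.} Let $\pi$ be the distribution of types under $\rho$. Set $\mu(\cdot|\pi,s)=\rho(\cdot|s)$ for $s\in\supp\pi$, and let $\mu$ pick a best available message everywhere else. An optimal plan pairs each of its types only with best messages, so (E2) holds. Every signal followed by $\mu$ gives a plan, so (E1) holds.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Every pair in $\supp\rho$ has $\ell(m)\le s$. If one of these inequalities is strict, then $q\equiv\E_\rho[\ell(m)]<\pp\le s^*$, so
\[
(1-\lambda)q+\lambda s^*=\pp\quad\text{for some }\lambda\in(0,1].
\]
With probability $1-\lambda$, draw $m$ according to $\rho$ and take the pair $(\ell(m),m)$. With probability $\lambda$, take the pair $(s^*,m^*)$. This is a plan: its support is finite, each message is available to its type, and the mean type is $\pp$. Its payoff is $(1-\lambda)V+\lambda v(\beta(m^*))>V$, contradicting the optimality of $\rho$.
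\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$ be the equilibrium payoff, and let $m_*$ and $m^*$ be on-path messages with the lowest and the highest belief. By \eqref{eq:bayes}, beliefs average to $\pp$, so $\beta(m_*)\le\pp\le\beta(m^*)$. Hence $v(\pp)$ and all on-path payoffs lie between $v(\beta(m_*))$ and $v(\beta(m^*))$. These two numbers differ, as the equilibrium is not unpersuasive. Since $m_*$ has positive probability, $V<v(\beta(m^*))$. By \eqref{eq:bayes} again, some type $s^*\ge\beta(m^*)\ge\pp$ sends $m^*$. Lemma~\ref{lem:dev} now gives (i). Each on-path message $m$ is therefore sent by $\ell(m)$ alone, and \eqref{eq:bayes} gives (ii) and (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:pnbp}}
\label{app:pnbp}

Assume PNBP. By Theorem~\ref{thm:main}, we need only consider an unpersuasive equilibrium, whose payoff is $V=v(\pp)$. Monotonicity of $v$ gives $\ell(m_h)>\pp$, and \eqref{eq:hull} gives $v(\beta(m_h))\ge v(\ell(m_h))>V$. Lemma~\ref{lem:dev}, applied to $(s^*,m^*)=(\ell(m_h),m_h)$, yields (i). As before, (ii) and (iii) follow from \eqref{eq:bayes}.

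Now assume that PNBP fails, so that $v(\ell(m))\le v(\pp)$ for all $m$. An unraveling equilibrium then pays at most $v(\pp)$, by (ii), and an unpersuasive one pays exactly $v(\pp)$. By Theorem~\ref{thm:main} there are no others.

Escud\'e's construction attains this bound. Pick $m_0\in M(\pp)$, set $\beta(m_0)=\pp$, and set $\beta=\ell$ on all other messages. No message pays more than $m_0$, so the plan concentrated on $(\pp,m_0)$ is optimal. Conditions \eqref{eq:bayes} and \eqref{eq:hull} hold. By Appendix~\ref{app:def} we obtain an equilibrium, which is unpersuasive and involves no learning. \qed

\section{Proof of Proposition~\ref{prop:exist}}
\label{app:exist}

By Theorem~\ref{thm:pnbp} we may assume PNBP. The function $\underline{v}_M$ is bounded. It is also upper semi-continuous, being a non-decreasing upper semi-continuous function of an upper semi-continuous function. The supremum in \eqref{eq:cav} is therefore attained for $f=\underline{v}_M$. Pairing each type of a maximizing signal with a best message gives a plan $\rho$ that is optimal against $\ell$. Let $V$ be its payoff.

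Let $m^*$ maximize $\ell$ among $m_h$ and the messages used by $\rho$. Then $v(\ell(m^*))>v(\pp)$, so $\ell(m^*)>\pp$. No message used by $\rho$ pays more than $m^*$. Some pair in $\supp\rho$ has $\ell(m)\le s\le\pp$, and its message pays strictly less. Hence $V<v(\ell(m^*))$.

Lemma~\ref{lem:dev}, with $\beta=\ell$ and $s^*=\ell(m^*)$, shows that $s=\ell(m)$ throughout $\supp\rho$. Thus $\beta=\ell$ satisfies \eqref{eq:bayes} as well as \eqref{eq:hull}, and Appendix~\ref{app:def} supplies an equilibrium. \qed

\end{document}
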